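# Lower bounds and matching algorithms for the lexicographic 1-center problem in $\mathbb{R}^d$ with $l_\infty$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halman solved the weighted lexicographic 1-center problem for $n$ points in $\mathbb{R}^d$ with $l_\infty$ norm in $O(d^2n)$ time, in $d$ rounds that treat each coordinate separately. We prove that for $n\ge 2d$ every such coordinatewise algorithm using linear tests needs $\Omega(dn\log d)$ time. We also prove that for $n\ge d^2$ parallel algebraic decision trees of polynomial width and degree need $\Omega(d)$ rounds. Both bounds hold for unit weights, allow randomization, and are tight. For unbounded $d$ the decision problem is P-complete. Finally, by sharing information between coordinates, we solve the weighted problem in $O(dn+d^{O(d)})$ expected time.

## 1 Introduction

The input of the *weighted lexicographic 1-center problem with $l_\infty$ norm* (the *lex1-center problem*) consists of $n$ points $p_i=(p_{i1},\dots,p_{id})\in\mathbb{R}^d$ with weights $\omega_i>0$. For $x\in\mathbb{R}^d$ let

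$$g_i(x)=\omega_i\|x-p_i\|_\infty ,\qquad i=1,\dots,n,$$

and let $Q(x)$ list these numbers in non-increasing order. We seek an *optimal center*, a point $x$ for which $Q(x)$ is lexicographically smallest. In location terms, the worst-off customer is served as well as possible, then the second worst-off, and so on [O97]. We call $(p_{1j},\dots,p_{nj})$ *column* $j$ and assume $n\ge d\ge2$. Running times refer to a real RAM that can draw uniform random numbers.

The non-lexicographic problem splits into $d$ independent problems on the line. It takes $O(dn)$ time, and all coordinates can be found simultaneously. In the lexicographic problem the coordinates interact.

**Example 1** *Let $|\lambda|\le2$ and give unit weights to the points $(-60,0,0)$, $(60+2\lambda,0,0)$, $(\pm40,40,0)$, $(0,-32,0)$, $(0,21,20)$, $(0,-19,20)$ and $(0,0,-12)$. By Lemma 2 below, the only optimal center is $\big(\lambda,\ |\lambda|,\ \big||\lambda|-1\big|\big)$. Thus each coordinate is computed from the one before it.*

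Halman [H03] solved the planar problem, which is equivalent to the planar rectilinear one, in $O(n)$ time. He also outlined an extension to $\mathbb{R}^d$. It fixes one coordinate per round, and each round solves a one-dimensional problem for every remaining coordinate. The total time is $O(d^2n)$, and we know of no better published bound. The same term $d^2n$ appears in Clarkson's bound for linear programming [C95].

Halman's $\Omega(n\log n)$ lower bound concerns the vector $Q$, not the center. Lower bounds for discrete centers in high dimension [ABCKS21] and for streaming linear programming [AKZ19] do not apply here either.

We determine how far the $d$-dimensional algorithm can be improved.

- **Its decomposition.** If each column is handled by its own procedure, with arbitrary data structures but only linear tests, then $\Omega(dn\log d)$ time is necessary for $n\ge2d$ (Theorem 1). Expected time $O(dn\log d)$ is attainable with separate procedures, whose tests are linear for unit weights (Theorem 4).
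- **Its $d$ rounds.** For $n\ge d^2$, every parallel algebraic decision tree of polynomial width and degree needs $\Omega(d)$ rounds, and $O(d)$ rounds suffice (Theorem 2). For unbounded $d$ the decision problem is P-complete (Theorem 3).
- **Its constant.** Without the decomposition, expected time $O(dn+d^{O(d)})$ is attainable (Theorem 5). By the next observation, the best coefficient of $n$ is therefore $\Theta(d)$.

**Observation 1** *Finding an optimal center takes $\Omega(dn)$ expected time.*

**Proof:** Take unit weights and points in $[0,1]^d$. Every coordinate of an optimal center is at most $3/2$. If any single entry $p_{ij}$ is raised to $10$, every optimal center has $x_j\ge5$. So every entry must be read. ∎

**Organization of the paper:** Section 2 states Halman's scheme precisely. Sections 3 and 4 contain the lower bounds, and Sections 5 and 6 the algorithms. Section 7 lists what remains open.

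## 2 The lex1-center problem vs. the min rays problem

This section supplies the details of the outline in [H03, Section 5].

**Observation 2** *Let $x,x'\in\mathbb{R}^d$ and $t\in\mathbb{R}$. Suppose that $g_i(x')>t\ge g_i(x)$ for some $i$, and that $g_l(x')\ge g_l(x)$ whenever $g_l(x)>t$. Then $Q(x')$ is lexicographically greater than $Q(x)$.*

**Proof:** Let $h$ be the number of indices $l$ with $g_l(x)>t$. Each of the first $h$ entries of $Q(x')$ is at least the corresponding entry of $Q(x)$. Entry $h+1$ exceeds $t$ in $Q(x')$ but not in $Q(x)$. ∎

Suppose that the coordinates $x_j$, $j\in F$, have been *fixed*, and call the others *free*. The *floor* of point $i$ is $a_i=\max_{j\in F}\omega_i|x_j-p_{ij}|$, or $0$ if $F=\emptyset$. For a free $j$ and $c\ge0$ put

$$I_j(c)=\{y:\ \omega_i|y-p_{ij}|\le\max\{a_i,c\}\text{ for all }i\},\qquad c_j=\min\{c\ge0: I_j(c)\ne\emptyset\}. \tag{1}$$

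Computing $c_j$ is Halman's *min rays problem* for the planar points $(a_i/\omega_i,p_{ij})$, with the first coordinate of the center restricted to $0$ and the value $-\infty$ read as $0$. It takes linear time [H03, Theorem 2].

**Lemma 1** *Suppose that all optimal centers agree with the fixed coordinates, and let $c$ be the largest $c_j$ over the free $j$.*

*(i) If $c=c_j>0$, then $I_j(c)$ is a single point, which is the $j$th coordinate of every optimal center.*

*(ii) If $c=0$, the optimal centers are obtained by choosing each free $x_j$ arbitrarily in $I_j(0)$.*

**Proof:** Complete $x$ by choosing $x_j\in I_j(c)$ for each free $j$. Then $a_i\le g_i(x)\le\max\{a_i,c\}$ for all $i$.

Let $x'$ agree with the fixed coordinates, and let $x'_j\notin I_j(c)$ for some free $j$. Then $g_i(x')>t:=\max\{a_i,c\}\ge g_i(x)$ for some $i$. If $g_l(x)>t$, then $g_l(x)=a_l\le g_l(x')$. By Observation 2, $x'$ is not optimal.

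The constraints in (1) are intervals whose endpoints are continuous in $c$. Hence $I_j(c_j)$ cannot have positive length when $c_j>0$, which gives (i). In case (ii), every choice has $g_i(x)=a_i$ for all $i$. ∎

*Halman's scheme* starts with $F=\emptyset$. Each *round* finds the number $c$, called the *value* of the round. It then fixes a coordinate by (i) or stops by (ii). There are at most $d$ rounds.

## 3 A lower bound for coordinatewise algorithms

Successive min rays problems on one column differ only in their floors, so it is natural to reuse work between rounds. We now bound how much this can save.

An algorithm is *coordinatewise* if it carries out the rounds of Halman's scheme, and each free column $j$ is read only by a procedure of its own, under the following rules.

- The procedure knows, free of charge, the weights, the fixed coordinates and their columns, and the value $c$ of the current round. It receives no other information about the other free columns.
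- It may use random bits and keep any data from round to round.
- It need not compute $c_j$. By the end of the round, however, the outcomes of its tests must imply that $c_j\le c$.

A *linear test* returns the sign of an arbitrary affine function of the column. Halman's algorithm is coordinatewise, and for unit weights its tests are linear.

**Theorem 1** *Let $d\ge5$ and $n\ge2d$. Every coordinatewise algorithm that branches only on linear tests makes $\Omega(dn\log d)$ tests in expectation on some instance with unit weights.*

**Proof:** Let $k=\lfloor(d-1)/2\rfloor$, $N=n-2k-1\ge n/2$ and $L_t=k+1-t$. Let $e_1,\dots,e_d$ be the unit vectors, and let $e=e_{k+1}+\dots+e_{2k}$. Given a map $\kappa:\{1,\dots,N\}\to\{1,\dots,k\}$ and $0<\varepsilon<1$, take the points

$$\pm L_te_t\quad(t=1,\dots,k),\qquad z=L_1(e_1-e),$$

$$p_i=L_{\kappa(i)}e_{\kappa(i)}+(L_{\kappa(i)}-\varepsilon)e+\tfrac in e_d\quad(i=1,\dots,N).$$

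The last term serves only to make the points distinct.

*The rounds.* We claim that for $t=1,\dots,k$, round $t$ has value $L_t$ and fixes $x_t=0$. Assume this for the earlier rounds. Then $p_i$ has floor $L_{\kappa(i)}$ if $\kappa(i)<t$, and floor $0$ otherwise. The floor of $z$ is $L_1$ if $t>1$, and $0$ otherwise. Hence:

- for $t\le j\le k$ we have $c_j=L_j$ and $I_j(L_j)=\{0\}$;
- for $k<j\le2k$ we have $-\varepsilon/2\in I_j(L_t-\varepsilon/2)$, so $c_j<L_t$;
- for $j>2k$ we have $c_j\le1/2<L_t$.

This proves the claim. In particular, what a procedure has been told by round $t$ depends only on the sets $\kappa^{-1}(1),\dots,\kappa^{-1}(t-1)$.

*What a procedure must certify.* Fix $j$ with $k<j\le2k$, and fix the random bits. Regard the entries of $p_1,\dots,p_N$ in column $j$ as a variable vector $v\in\mathbb{R}^N$. Its actual value is $v^\kappa-\varepsilon\mathbf 1$, where $v^\kappa_i=L_{\kappa(i)}$. In round $t$, the point $z$ forces $y\le0$ for every $y\in I_j(L_t)$. Therefore

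$$c_j\le L_t\quad\text{implies}\quad v_i\le L_t\ \text{ for all } i \text{ with }\kappa(i)\ge t. \tag{2}$$

*Records.* Each linear test has the same outcome for all sufficiently small $\varepsilon$. Letting $\varepsilon\to0$ thus defines a limiting sequence of tests for the first $k$ rounds. For each test in this sequence write down two signs: its outcome, and its sign at $v^\kappa$. The second sign equals the first or is zero, so five pairs are possible. Call the resulting word the *record* of $\kappa$.

We show that two maps $\kappa\ne\kappa'$ cannot have the same finite record. Suppose they do. Let $t$ be the least index with $\kappa^{-1}(t)\neq\kappa'^{-1}(t)$, say $\kappa(i)=t<\kappa'(i)$. Until the end of round $t$ the procedure is told the same things in both runs. So it makes the same tests, with the same outcomes.

Let $C$ be the set of all $v$ giving these outcomes. By (2), $v_i\le L_t$ on $C$, and hence on its closure $\bar C$. As $C$ is nonempty, $\bar C$ is obtained by making the strict inequalities defining $C$ weak. Both $v^\kappa$ and $v^{\kappa'}$ lie in $\bar C$, and the same tests vanish at both. Hence

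$$v^\kappa+\eta\,(v^\kappa-v^{\kappa'})\in\bar C$$

for small $\eta>0$. The $i$th entry of this vector exceeds $L_t$, a contradiction.

*Counting.* There are $k^N$ maps, and fewer than $5^{T+1}$ records of length at most $T$. So at least half of the maps have records of length at least $N\log_5k-2$. Sum over the $k$ choices of $j$, and average over $\kappa$ and the random bits. By Fatou's lemma, for some $\kappa$ and some $\varepsilon>0$ the expected number of tests is $\Omega(kN\log k)=\Omega(dn\log d)$. ∎

## 4 A lower bound on the number of rounds

In this section algorithms need not follow Halman's scheme. The *decision problem* asks whether some optimal center has $x_d>1/2$. We first show that an optimal center can carry out a computation, one line per coordinate.

A *program* consists of a first line $x_1=\lambda$ and the lines

$$x_k=\max_{C\in\mathcal C_k}\ \min_{(j,\sigma,\beta)\in C}(\sigma x_j+\beta),\qquad k=2,\dots,d. \tag{3}$$

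Here $\mathcal C_k$ is a nonempty finite set of *clauses*. A clause of line $k$ is a nonempty set of triples $(j,\sigma,\beta)$ with distinct indices $j<k$, signs $\sigma=\pm1$ and real constants $\beta$.

Let $x^*$ be the vector computed by the program. Let $M>0$ bound all $|x_k^*|$ and all $|\beta|$, and put $L_k=10M(d+1-k)$. We construct the following points, all of unit weight.

- Line 1 contributes $-L_1e_1$ and $(L_1+2\lambda)e_1$.
- Each clause $C\in\mathcal C_k$ contributes the *wall* $L_ke_k+\sum_{(j,\sigma,\beta)\in C}\sigma(L_k-\beta)e_j$.
- Each line $k\ge2$ contributes the *puller* $-(L_k-4M)e_k$.

Only one of these points depends on $\lambda$. Example 1 is such an instance, with $M=2$.

**Lemma 2** *The only optimal center of these points is $x^*$. This remains true if any points of $[-M,M]^d$ are added with unit weights.*

**Proof:** We compute the distances from $x^*$.

- Both points of line 1 are at distance $L_1+\lambda$, attained in coordinate 1.
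- Let $C\in\mathcal C_k$, and let $m_C$ be its minimum in (3). In a coordinate $j$ used by $C$, its wall differs from $x^*$ by $L_k-(\sigma x_j^*+\beta)$. In coordinate $k$ the difference is $L_k-x_k^*\le L_k-m_C$, and elsewhere it is at most $M$. So the distance is $L_k-m_C\in[L_k-2M,L_k+2M]$, and it is attained in a coordinate smaller than $k$.
- The puller of line $k$ is at distance $L_k-4M+x_k^*\in[L_k-5M,L_k-3M]$, attained in coordinate $k$.
- The added points are at distance at most $2M$.

Thus points of earlier lines are farther than points of later lines, the walls of a line are farther than its puller, and the added points are nearest.

Let $x\ne x^*$, and let $k$ be the first coordinate in which they differ. We choose a point that is strictly farther from $x$ than from $x^*$. If $k=1$, one of the points of line 1 will do. If $k>1$ and $x_k>x^*_k$, choose the puller of line $k$. If $k>1$ and $x_k<x_k^*$, choose the wall of a clause $C\in\mathcal C_k$ with $m_C=x_k^*$.

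Let $t$ be the distance from $x^*$ to the chosen point. Every distance from $x^*$ that exceeds $t$ is attained in a coordinate smaller than $k$, so it does not decrease at $x$. Observation 2 shows that $x$ is worse than $x^*$. ∎

A *parallel algebraic decision tree* of width $W$ and degree $\delta$ evaluates, in each round, at most $W$ polynomials of degree at most $\delta$ in the input, and branches on their signs. A randomized tree is a distribution over such trees.

Deriving a parallel lower bound from the number of linear pieces in a one-parameter family is Mulmuley's method [M99]. We obtain many pieces by composing sawtooth maps, a standard device (see, e.g., [T16]).

**Theorem 2** *Let $d\ge3$, $n\ge4d$ and $N=(2\lfloor n/d\rfloor)^{\lfloor(d-1)/2\rfloor}$. If a randomized tree of width $W$ and degree $\delta$ solves the decision problem for unit weights in $T$ rounds, with probability at least $2/3$, then*

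$$(2W\delta+1)^T\ge N/3 .$$

*In particular, $T=\Omega(d)$ if $n\ge d^2$ and $W,\delta\le n^{O(1)}$. Conversely, $O(d)$ rounds of width $n^{O(1)}$ and degree $O(1)$ suffice, for arbitrary weights.*

**Proof:** Put $m=\lfloor n/d\rfloor\ge4$, $r=\lfloor(d-1)/2\rfloor$ and $A_s=(2m)^{r-s}$. Take $\lambda\in[0,N]$, and for $s=1,\dots,r$ the lines

$$x_{2s}=-x_{2s-1},\qquad x_{2s+1}=\max_{q=0,\dots,m-1}\min\{x_{2s-1}-2qA_s,\ \ x_{2s}+(2q+2)A_s\}.$$

If $d$ is even, add the line $x_d=x_{d-1}$.

By induction $x_{2s-1}\in[0,2mA_s]$, and $x_{2s+1}\in[0,A_s]$ is the distance from $x_{2s-1}$ to the nearest multiple of $2A_s$. This operation preserves the parity of integers, and $A_r=1$. So $x_d=\lambda\bmod2$ for integer $\lambda$.

Apply Lemma 2 with $M=N$. It uses at most $4+r(m+3)\le dm\le n$ points, which we pad to $n$. We obtain inputs that depend affinely on $\lambda$, and for integer $\lambda$ the answer is the parity of $\lambda$.

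Fix a deterministic tree. On these inputs each test is a polynomial in $\lambda$ that vanishes identically or has at most $\delta$ roots. One round therefore splits an interval of values of $\lambda$ into at most $2W\delta+1$ intervals with constant outcomes, single points included. After $T$ rounds there are $K\le(2W\delta+1)^T$ intervals, and the answer is constant on each.

On an interval containing $q$ integers, a constant answer is right for at most $(q+1)/2$ of them. So the tree is right for at most $(N+K)/2$ of the values $\lambda=0,\dots,N-1$. Some deterministic tree in the distribution is right for at least $2N/3$ of them. For that tree $K\ge N/3$.

For the converse we run Halman's scheme. By Helly's theorem on the line, $c_j$ is the largest value of (1) over all pairs of points. Suppose that $x_j$ is fixed at value $c>0$ by the pair $i,l$. Their two intervals touch, and at least one floor, say $a_i$, is below $c$. There are two cases.

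- If $a_l\le c$, then $x_j=(\omega_ip_{ij}+\omega_lp_{lj})/(\omega_i+\omega_l)$.
- Otherwise $x_j=p_{lj}\pm a_l/\omega_l=p_{lj}\pm(x_k-p_{lk})$ for a coordinate $k$ fixed earlier.

By induction, every fixed coordinate is a linear form in the input plus or minus one weighted mean of two entries. Hence the floors and the values of all pairs are rational functions of bounded degree. Finding the floors, the values of the pairs and their maximum takes $O(1)$ parallel rounds of $n^{O(1)}$ comparisons. ∎

The theorem also applies to a PRAM on real numbers with $+,-,\times,\div$ and comparisons, but no rounding. In $T$ steps such a machine makes tests of degree $2^{O(T)}$. With $n^{O(1)}$ processors and $d=O(\log n)$, it therefore needs $\Omega(d)$ steps.

The instances above use integers of $O(d\log n)$ bits. For small integers and unrestricted operations we have the following analogue of a theorem on linear programming [DLR79].

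**Theorem 3** *With $d$ part of the input, the decision problem for integer points of unit weight is P-complete under logspace reductions. This holds even if all coordinates have absolute value $O(d)$ and every point has at most two nonzero coordinates.*

**Proof:** Halman's scheme solves the problem in polynomial time, since all fixed coordinates, floors and values are half-integers of polynomial length.

Evaluating a circuit of two-input NAND gates is P-complete [GHR95]. Represent true by $x_1=1$ and false by $x_2=-x_1$. List the gates in topological order, with the output gate last. A gate with inputs $x_j,x_l$ becomes the line $x_k=\max\{-x_j,-x_l\}$. Lemma 2 with $M=1$ gives the required instance. ∎

## 5 An $O(dn\log d)$ time coordinatewise solution algorithm

We divide the rounds into *steps*, during which points are *retired*. Fix an integer $b\ge0$. At the start of a step, the $b$ unretired points with the largest floors form the *front* (all of them, if fewer remain). Ties are broken by index. The other unretired points are *deep*. Let $\theta$ be the largest floor of a deep point, or $0$ if there is none. For each free $j$ we solve the *step problem*

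$$\begin{array}{ll}\textit{lexicographically minimize}&(c,y)\\ \textit{subject to}&c\ge\theta,\\ &\omega_i|y-p_{ij}|\le\max\{a_i,c\},\quad i=1,\dots,n.\end{array} \tag{4}$$

Its optimal $c$ is $\max\{\theta,c_j\}$. If any of these values exceeds $\theta$, we fix a coordinate with the largest value and update the floors, which completes a round. Otherwise we retire all points with $a_i\ge\theta$. We stop when no free coordinate or no unretired point is left.

Let $J_j$ be the intersection of the intervals $[p_{ij}-a_i/\omega_i,\ p_{ij}+a_i/\omega_i]$ over the retired points. We keep at most two retired points that determine its ends, the *representatives* of column $j$.

**Lemma 3** *There are at most $d+\lceil n/(b+1)\rceil$ steps. The floor of a retired point never changes. In (4), the retired points may be replaced by the representatives, or by the condition $y\in J_j$. At the end, the optimal centers are obtained by choosing each free $x_j$ in $J_j$.*

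**Proof:** A step fixes a coordinate, retires at least $b+1$ points, or retires all remaining points. This gives the count.

After a retiring step with threshold $\theta_0$, all $c_j$ and all floors of unretired points are at most $\theta_0$. Floors only grow, so the $c_j$ remain at most $\theta_0$. Any coordinate fixed later thus satisfies $\omega_i|x_j-p_{ij}|\le\max\{a_i,\theta_0\}$ for all $i$. Hence the retired floors stay unchanged, the other floors stay at most $\theta_0$, and every later step problem has optimal $c\le\theta_0$.

Take $\theta_0$ from the latest retiring step. For $c\le\theta_0$, the constraints of the retired points say exactly that $y\in J_j$, and so do those of the representatives. If all points are retired, then $I_j(0)=J_j=I_j(\theta_0)\neq\emptyset$, and Lemma 1(ii) applies. ∎

Maintaining the representatives costs $O(d)$ per retired point.

A *violation query* specifies a pair $(\gamma_j,y_j)$ with $\gamma_j\ge\theta$ for every free $j$. It asks for all pairs $(i,j)$ such that $i$ is deep and $\omega_i|y_j-p_{ij}|>\gamma_j$. The next lemma applies Clarkson's sampling method [C95], analyzed as in [GW01], to all columns at once.

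**Lemma 4** *If $n\ge d^3$, the lex1-center problem is solvable in $O(dn)$ expected time plus at most $4d$ violation queries. The answer to each query has expected size at most $2n/d$.*

**Proof:** Take $b=\lfloor n/d\rfloor$, so that there are at most $2d$ steps. Selecting the front and updating the floors take $O(n)$ time per step.

Problem (4), restricted to any nonempty set of points, is solvable in time linear in the size of the set by the min rays algorithm. Its solution is also the solution for a subset of at most two points, a *basis*. If $c>\theta$, take a pair of points that forces the value $c$. If $c=\theta$, take a point whose interval has the largest left end.

In a step, let $G_j$ start as the front together with the representatives of column $j$. If no point is deep, we solve (4) on $G_j$. Otherwise we do the following twice.

1. For each free $j$, add to $G_j$ a sample of $s=d^2$ independent uniformly random deep points, and solve (4) on $G_j$.
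2. Make one violation query with these solutions. For each reported pair $(i,j)$, add $i$ to $G_j$.

Then we solve (4) on each $G_j$ once more.

Fix a basis of the full step problem among the unretired points and the representatives. A solution for $G_j$ is lexicographically at most the true solution. If it satisfies the basis, it is also at least the true solution. So an iteration that does not find the true solution adds a new member of the basis to $G_j$. The final solution is therefore correct.

To bound the number of violators, condition on $G_j$ before the sampling and consider $s+1$ draws. Call a draw *violating* if it violates the solution for $G_j$ and the other $s$ draws. Deleting a draw outside a fixed basis of the whole collection leaves the solution unchanged, so at most two draws are violating. By symmetry, a random deep point violates the computed solution with probability at most $2/(s+1)$.

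Each column thus has at most $2n/d^2$ violators in expectation. Apart from the queries, a step costs $O(d(b+s+n/d^2))=O(n)$ in expectation. ∎

We use two results on planar convex hulls of at most $m$ points. Under deletions only, the hull can be maintained explicitly in $O(m\log m)$ total time [HS92]. Under insertions and deletions, there is a structure with $O(\log m)$ amortized update time that finds an extreme point in a given direction in $O(\log m)$ time [BJ02].

**Theorem 4** *Coordinatewise algorithms solve the weighted lex1-center problem in $O(dn\log n)$ deterministic time and in $O(dn\log d)$ expected time. For unit weights they use only linear tests.*

**Proof:** For the first bound take $b=0$, and sort the floors whenever a coordinate is fixed. There are at most $2n$ steps. For each free $j$, maintain the upper envelope of the lines $\pm\omega_i(y-p_{ij})$ over the unretired $i$. By duality this is a convex hull under deletions, and we keep its vertices in a search tree. The optimal $c$ in (4) is the larger of $\theta$ and the minimum of the envelope on $J_j$. Binary search finds this minimum in $O(\log n)$ time. The total is $O(dn\log n)$.

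This also proves the second bound for $n<d^3$. For $n\ge d^3$ we use Lemma 4. Divide the points into $\lceil n/d\rceil$ blocks of size at most $d$. For each block and each free $j$, maintain the hull of the planar points $(1/\omega_i,p_{ij})$ over the deep $i$ in the block. Apart from retirements, the deep set changes by at most $2b$ points per step. Each column therefore has $O(n)$ updates, at $O(\log d)$ amortized time each.

A deep point violates $(\gamma_j,y_j)$ exactly when $p_{ij}-\gamma_j/\omega_i>y_j$ or $p_{ij}+\gamma_j/\omega_i<y_j$. Two extreme point queries thus tell whether a block contains a violator in column $j$. If it does, we scan the block in $O(d)$ time. A violation query takes $O(n\log d)$ expected time, as required.

In both algorithms a step retires points exactly when the value of the round is at most $\theta$. So the front, deep and retired sets are determined by the information allowed in Section 3, and the algorithms are coordinatewise. For unit weights the hulls are replaced by priority queues, and all tests are linear. ∎

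## 6 An $O(dn+d^{O(d)})$ time solution algorithm

To get below the bound of Theorem 1, we let the outcomes of tests in one column guide the tests in the others. We choose $2d$ reference queries in advance and record which of them each point satisfies. For a point that satisfies a later query, this record will settle all but $O(1)$ of the inequalities on average.

Let $D=2d$. View point $i$ as a *row* $(u_i;v_{i1},\dots,v_{iD})$, where $u_i=1/\omega_i$ and the $v_{ij}$ are the numbers $\pm p_{i1},\dots,\pm p_{id}$. Row $i$ *satisfies* a function $f_j$ in position $j$ if $v_{ij}\le f_j(u_i)$. It satisfies a tuple $f=(f_1,\dots,f_D)$ if it satisfies every $f_j$.

A violation query is then a tuple $\ell$ of affine functions $u\mapsto\pm y_j+\gamma_ju$. For fixed coordinates we use a constant larger than all entries.

Let $S=(h^1,\dots,h^D)$ be a list of tuples. Position $j$ of row $i$ is *unsettled* for $f$ if $f_j(u_i)<h^t_j(u_i)$ for every tuple $h^t$ that row $i$ satisfies. In all other positions the row necessarily satisfies $f_j$. Define

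$$\varphi(S,f,i)=\begin{cases}\text{the number of unsettled positions}&\text{if row } i\text{ satisfies }f,\\ 0&\text{otherwise.}\end{cases}$$

We construct $S$ by iterative reweighting, the technique used for partition trees in [CW89] and for zero-sum games in [FS99].

**Lemma 5** *In $D^{O(D)}$ time one can construct a random list $S$ such that, for every fixed tuple $\ell$ of affine functions,*

$$\mathbb E\sum_{i=1}^n\varphi(S,\ell,i)\le6n .$$

*Each function in $S$ has $O(1)$ pieces, each affine or equal to $-\infty$.*

**Proof:** *A finite family.* Draw a sample $R$ of $s=D^2$ independent uniformly random rows. A *tent* in position $j$ is given by sampled rows $i_-,i_0,i_+$ with $u_{i_-}<u_{i_0}<u_{i_+}$. Its graph consists of the point $(u_{i_0},v_{i_0j})$ and the two rays from it through $(u_{i_\pm},v_{i_\pm j})$. Either of $i_-,i_+$ may be absent, and then the tent is $-\infty$ on that side. The constant $-\infty$ also counts as a tent. Let $\mathcal H$ be the family of all $D$-tuples of tents. Then $2\le|\mathcal H|\le(s+1)^{3D}$.

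Given $\ell$, we define $h^\ell\in\mathcal H$. In position $j$, consider the sampled rows satisfying $\ell_j$, as points $(u_i,v_{ij})$. If there are none, put $h_j^\ell=-\infty$. Otherwise choose among them, breaking ties by index:

- $i_0$ minimizing $\ell_j(u_i)-v_{ij}$;
- $i_+$ to the right of $i_0$, maximizing the slope of the line joining it to $i_0$;
- $i_-$ to the left of $i_0$, minimizing that slope.

All the rows considered satisfy $h^\ell_j$. By the choice of $i_0$, the right slope is at most the slope of $\ell_j$, and the left slope is at least that slope. So $h^\ell_j\le\ell_j$ everywhere.

Among $s+1$ draws, deleting any draw other than the at most three defining ones leaves this tent unchanged. As in Lemma 4, a random row satisfies $\ell_j$ but not $h_j^\ell$ with probability at most $3/(s+1)$. The expected number of rows satisfying $\ell$ but not $h^\ell$ is thus at most $3n/D$. For these rows we use $\varphi\le D$. Every other row has $\varphi(S,\ell,i)\le\varphi(S,h^\ell,i)$. However $S$ is chosen, we get

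$$\mathbb E\sum_i\varphi(S,\ell,i)\le3n+\mathbb E\sum_i\varphi(S,h^\ell,i). \tag{5}$$

*A known distribution of queries.* From now on $R$ is fixed. Let $f,h^1,\dots,h^D$ be drawn independently from one distribution on $\mathcal H$, and fix $i$ and $j$. Position $j$ counts in $\varphi(S,f,i)$ only if $f$ is satisfied by row $i$ and has a strictly smaller $j$th value at $u_i$ than every other satisfied draw. At most one of the $D+1$ draws has this property. By symmetry,

$$\mathbb E\,\varphi(S,f,i)\le\frac D{D+1}<1. \tag{6}$$

*An arbitrary query.* Give every $f\in\mathcal H$ mass $1$, and let $M=\lceil D\log_2|\mathcal H|\rceil$. For $r=1,\dots,M$ do the following.

1. Form $S_r$ from $D$ independent draws from $\mathcal H$, with probabilities proportional to the masses.
2. Draw an independent uniformly random row $i_r$.
3. Multiply the mass of each $f$ by $1+\varphi(S_r,f,i_r)/D$.

By (6), an iteration multiplies the expected total mass by at most $1+1/D$. So the expected final mass is at most $|\mathcal H|e^{M/D}$. Since $1+\xi\ge2^\xi$ on $[0,1]$, the final mass of any $f$ is at least $2^{\sum_r\varphi(S_r,f,i_r)/D}$. Jensen's inequality gives

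$$\frac1M\,\mathbb E\sum_{r=1}^M\varphi(S_r,f,i_r)\le\frac{D\log_2|\mathcal H|}{M}+\log_2e<3 .$$

Output $S=S_r$ for a uniformly random $r$. As $i_r$ is independent of $S_r$, we have $\mathbb E\sum_i\varphi(S,f,i)\le3n$ for every $f\in\mathcal H$. Taking $f=h^\ell$ in (5) proves the bound. The running time is $|\mathcal H|\,D^{O(1)}=D^{O(D)}$. ∎

Testing each row against each member of $S$ directly would cost $D^2n$. The next lemma avoids this.

**Lemma 6** *Let $n\ge D^D$. After $O(Dn+D^{O(D)})$ randomized preprocessing, every violation query is answered correctly. A query that is independent of the preprocessing and has $K$ answers takes $O(n+DK+D^{O(D)})$ expected time.*

**Proof:** Construct $S$ by Lemma 5. The *type* of row $i$ is the set $T_i=\{t:\ i\text{ satisfies }h^t\}$. Since $2^D\le n$, we may store such a set as one integer and use it as an array index.

*Computing the types.* Some $O(D^3)$ points cut the $u$-axis into cells (points and open intervals) on each of which the order of $h_j^1,\dots,h_j^D$ is constant for every $j$. For each cell, each $j$ and each nonempty $T\subseteq\{1,\dots,D\}$, tabulate an index $t\in T$ minimizing $h_j^t$ on the cell.

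For row $i$, locate $u_i$ by binary search, and start with $T=\{1,\dots,D\}$ and $j=1$. Look up the minimizer $t$. If $v_{ij}>h_j^t(u_i)$, delete $t$ from $T$. Otherwise the row satisfies the $j$th function of every member of $T$, and we increase $j$. Repeat until $T=\emptyset$ or $j>D$. At that point $T=T_i$, and at most $2D$ comparisons have been made.

*Buckets.* Split the rows by the rank of $u_i$ into $D^3$ buckets of size $O(n/D^3)$. Repeated selection does this in $O(n\log D)$ time.

*Queries.* Given $\ell$, the truth values of the $D^2$ statements $h_j^t(u)\le\ell_j(u)$ change at only $O(D^2)$ values of $u$. The intervals spanned by the buckets have disjoint interiors, so each such value lies in at most two intervals of positive length. Hence, for all but $O(D^2)$ buckets, all the truth values are constant on the spanned interval. We check the deep rows of the exceptional buckets in full, in $O(D^2\cdot(n/D^3)\cdot D)=O(n)$ time.

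In any other bucket, the unsettled positions of a row depend only on its type. We list them for all buckets and types in $2^DD^{O(1)}$ time. Then we check each deep row in its unsettled positions only. A row satisfying $\ell$ costs $O(1+\varphi(S,\ell,i))$. Each of the at most $K$ other deep rows costs $O(D)$. Lemma 5 completes the proof. ∎

**Theorem 5** *The weighted lex1-center problem in $\mathbb{R}^d$ is solvable in $O(dn+d^{O(d)})$ expected time, by an algorithm that never errs. For some constant $\alpha>0$, its expected complexity is therefore $\Theta(dn)$ whenever $d\le\alpha\log n/\log\log n$.*

**Proof:** If $n<D^D$, Halman's algorithm takes $d^{O(d)}$ time. Otherwise $n\ge d^3$, and we answer the queries of Lemma 4 by Lemma 6, using separate random bits for the preprocessing. The answers are exact, so the sequence of queries does not depend on those bits. Each of the at most $4d$ queries has $\mathbb EK\le2n/d$, and so takes $O(n+d^{O(d)})$ expected time. The lower bound is Observation 1. ∎

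## 7 Concluding remarks

By Lemma 3, our algorithms return the whole box of optimal centers within the stated time bounds. Three questions remain open.

- For larger $d$, the complexity of unrestricted randomized algorithms lies between $\Omega(dn)$ and $O(dn\log d)$. Is $O(dn)$ attainable for all $d$, and can it be done deterministically?
- Theorem 1 is proved for linear tests. Does it hold for tests of bounded degree?
- For $d\ge3$ the $l_1$ and $l_\infty$ norms are not isometric, and all our results concern $l_\infty$. What is the best dependence on $d$ for the rectilinear problem?
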